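\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\eD}{\varepsilon_D}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Posted Prices in Asynchronous and Inexact Dual Decomposition: Error Amplification and Safeguarding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents solve their subproblems to a total tolerance $\eD$, the running averages of asynchronous dual decomposition are known to reach an $\mathcal O(\eD)$ neighborhood of the optimal value. We ask how far this guarantee extends to the prices that are actually posted. Costs are strongly convex, delays are bounded, and errors may vary arbitrarily within the tolerance. With $m$ coupling constraints and a fixed step size in the standard range, the errors contribute $\Theta(\eD\min\{m,\log k\})$ to the worst-case dual gap of the $k$th price. One quadratic program gives a corresponding lower bound for every step-size schedule, for momentum methods, and for all time-invariant linear rules with scalar coefficients. We then construct a nonlinear coordinator whose prices are all eventually within $(2+4\theta)\eD+o(1)$ of optimal, for any chosen $\theta\in(0,1/4]$. Its running average violates the constraints by $\mathcal O(\log k/\sqrt k)$. Given bounds on the residuals and on an optimal multiplier, these estimates do not depend on $m$. No deterministic coordinator with such dimension-free guarantees can replace the factor $2$ by a smaller one.
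\end{abstract}

\begin{IEEEkeywords}
Dual decomposition, inexact algorithm, asynchronous algorithm, last iterate, lower bound, multi-agent system
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
In dual decomposition, a coordinator posts prices for shared resources and each agent answers with the solution of a local problem. The answers may be late, and they may be only approximately optimal. Su, Wang, Cao, Jia, and Liu \cite{su} analyzed the dual decomposition based distributed optimization (DD-DO) algorithm under both imperfections. They proved that the running averages approach a neighborhood of the optimal value, with a constraint violation of $\mathcal O(1/\sqrt k)$. The size of this neighborhood is proportional to the total tolerance $\eD$. For a given smoothness constant, it does not depend on the number $m$ of constraints.

Remark 3 of \cite{su} interprets this result as uniform ultimate boundedness of the algorithm. However, the algorithm returns a current iterate, and in flow control or voltage control each posted price acts on a physical system \cite{low,magnusson}. A bound on averages allows such prices to make large excursions again and again. This paper determines the size of these excursions and the extent to which a coordinator can prevent them.

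\subsection{Related Works}

\subsubsection{Asynchronous and inexact dual methods}
With exact responses, convergence under bounded delays goes back to \cite{low}, and an $\mathcal O(1/k)$ rate for delayed aggregated gradients is given in \cite{feyz}. With persistent errors and no strong concavity of the dual, the $\mathcal O(\eD)$ guarantees known to us concern an average \cite{su,devolder,necoara,gladin}, a lower limit \cite{nedic}, or the best query \cite{obozov}. They do not cover every posted price. Safe pricing in \cite{turan} has a different aim, namely feasibility of exact responses.

\subsubsection{Last iterates of subgradient methods}
For nonsmooth problems with exact or unbiased subgradients, the last iterate loses a factor $\log k$ under the usual step sizes \cite{shamir,harvey}. Koren and Segal \cite{koren} asked how this loss depends on the dimension $m$. The preprint \cite{beretta} obtains the order $\min\{m,\log k\}$ for exact subgradients and a constant step size. Our upper bound for DD-DO is a counterpart of these results for delayed and inexact responses, and we claim no priority for its geometric step. In the subgradient setting, the loss can be removed by a step-size schedule \cite{jain,zamani} or by momentum-type averaging \cite{shikhman}. We show that step sizes and momentum do not remove the loss caused by solver errors.

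\subsubsection{Borrowed techniques}
Comparing the last iterate with earlier ones is an idea of \cite{shamir}. Exciting different modes on different time scales is the mechanism behind the failure of maximal regularity in the supremum norm \cite{baillon}. Our safeguard scales a virtual price toward an anchor, as reference governors \cite{gilbert} and gauge projections \cite{mhammedi} do. Here the admissible set is unknown and must be learned from inexact responses. Our last lower bound uses a resisting oracle in the sense of \cite{ny}.

\subsection{Contributions}
We use the problem class of \cite{su} and measure a price by its dual gap. Errors may differ from one solve to the next.
\begin{enumerate}
\item \textbf{Amplification by linear rules.} We consider linear rules with scalar coefficients in which the total weight on the responses since any given time never decreases. On one quadratic program with scalar agents, every such rule whose total weight diverges has a worst-case gap of at least $m\eD/100$ at all large times (Theorem~\ref{thm:linear}). For DD-DO, a single trajectory returns infinitely often to a gap close to $m\eD$ (Theorem~\ref{thm:example}).

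\item \textbf{A matching upper bound.} For every step size $\alpha$ allowed in \cite{su} and all bounded delays, the $k$th price of DD-DO has gap $\mathcal O(1/k+\eD\min\{m,\log(2+\alpha L_Dk)\})$, where $L_D$ is the dual smoothness constant (Theorem~\ref{thm:upper}).

\item \textbf{The optimal dimension-free factor.} A safeguarded coordinator keeps all late prices within a factor arbitrarily close to $2$ of $\eD$, while the violation of the running average vanishes. Its bounds depend on the sizes of the residuals and of an optimal multiplier, but not on $m$ (Theorem~\ref{thm:safe}). Among deterministic coordinators with guarantees of this kind, the factor $2$ cannot be improved (Theorem~\ref{thm:two}).
\end{enumerate}

\subsection{Organization}
Section II states the model. Section III defines the linear rules and the safeguarded algorithm. Section IV proves the main results. Section V works out an explicit trajectory, and Section VI concludes.

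\textit{Notations:} The Euclidean, $\ell_1$, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_F$. We write $[\cdot]^+$ for the projection onto $\mathbb R^m_+$, $\bm e_l$ for the $l$th unit vector, and $\conv$ for the convex hull. Vector inequalities hold entrywise.

\section{Dual Decomposition with Delayed and Inexact Responses}

\subsection{Primal and Dual Problems}
Agents $i=1,\dots,N$ jointly solve
\begin{align}\label{primal}
\min_{\bx\in\mathcal X}~F(\bx)=\sum_i f_i(\bx_i)\quad\text{s.t.}~~A\bx=\sum_iA_i\bx_i\le\bm b
\end{align}
where $\mathcal X=\prod_i\mathcal X_i$ and $\bm b\in\mathbb R^m$.

\textit{Assumption A1:} Each $f_i$ is twice differentiable and $c_i$-strongly convex. Each $\mathcal X_i$ is compact and convex. Some interior point of $\mathcal X$ satisfies $A\bx<\bm b$.

For a price $\bl\ge0$, let
\begin{align*}
\Lag_i(\bx_i;\bl)&=f_i(\bx_i)+\langle\bl,A_i\bx_i\rangle\\
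\Lag(\bx;\bl)&=F(\bx)+\langle\bl,A\bx-\bm b\rangle .
\end{align*}
Their minima over $\mathcal X_i$ and $\mathcal X$ are $D_i(\bl)$ and $D(\bl)$, and the minimizer is $\bx(\bl)$. Let $\bx^*$ solve \eqref{primal} and let $\bl^*$ maximize $D$, so that $D^*=D(\bl^*)=F(\bx^*)=F^*$. The \emph{gap} of a price is the convex function
\begin{align*}
g(\bl)=D^*-D(\bl).
\end{align*}
The gap also controls the decisions. Indeed, strong convexity and $\Lag(\bx^*;\bl)\le F^*$ give
\begin{align}\label{decision}
\tfrac{c_F}{2}\|\bx(\bl)-\bx^*\|^2\le g(\bl),\qquad c_F=\min_ic_i .
\end{align}

\subsection{Asynchrony and Inexactness}
Let $k$ count the updates of the coordinator, and let $\widehat\bx^k$ collect the responses that it holds at update $k$.

\textit{Assumption A2:} The decision $\widehat\bx_i^k$ is a response to $\bl^{k-\delta_i^k}$, where $0\le\delta_i^k\le\min\{k,\tau\}$.

\textit{Assumption A3:} A response of agent $i$ to $\bl$ is any $\widetilde\bx_i\in\mathcal X_i$ with $\Lag_i(\widetilde\bx_i;\bl)\le D_i(\bl)+\varepsilon_i$. The total tolerance is $\eD=\sum_i\varepsilon_i>0$.

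The asynchrony parameter $k_0$ of \cite{su} gives A2 with $\tau=2k_0$. Without its stopping test, the DD-DO algorithm \cite[Alg.~2]{su} is
\begin{align}\label{dd}
\bl^{k+1}=[\bl^k+\alpha\bm\nu^k]^+,\qquad\bm\nu^k=A\widehat\bx^k-\bm b .
\end{align}

\subsection{Basic Properties}
Let $L_i=\|A_i\|_F^2/c_i$ and fix $L_D\ge\|A\|_F^2/c_F\ge\sum_iL_i$. We recall the following facts from \cite[Cor.~2, Lemmas 3 and 7]{su}.

\begin{lemma}\label{lem:basic}
Suppose A1 and A3 hold. Then $\nabla D_i(\bl)=A_i\bx_i(\bl)$ is $L_i$-Lipschitz. For every response $\widetilde\bx_i$ to $\bl$ and every $\bmu\ge0$,
\begin{align}
&\|A_i\widetilde\bx_i-\nabla D_i(\bl)\|\le\sqrt{2L_i\varepsilon_i}\label{graderr}\\
&0\le\Lag_i(\widetilde\bx_i;\bmu)-D_i(\bmu)\le2\varepsilon_i+L_i\|\bmu-\bl\|^2.\label{model}
\end{align}
\end{lemma}

\section{Linear and Safeguarded Coordination}

\subsection{Linear Rules}
Let $\bm r^j=A\widetilde\bx^j-\bm b$, where $\widetilde\bx^j$ is a joint response to $\bl^j$. A \emph{linear rule} posts
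\begin{align}\label{linear}
\bl^k=\bl^0+\sum_{j<k}B_{kj}\bm r^j
\end{align}
for as long as this formula produces strictly positive prices. Its behavior afterwards is arbitrary. The real coefficients $B_{kj}$ are fixed in advance. Define the weight of the responses since time $s$ by
\begin{align*}
M(s,k)=\sum_{j=s}^{k-1}|B_{kj}|,\qquad0\le s\le k .
\end{align*}
The rule is \emph{cumulative} if $M(s,k)$ is nondecreasing in $k$ for every $s$. Two large families have this property.
\begin{enumerate}
\item Rules $\bl^{k+1}=\bl^k+\sum_{j\le k}a_{kj}\bm r^j$ with all $a_{kj}\ge0$. They include every step-size schedule, and heavy-ball and Nesterov methods with nonnegative, time-varying parameters. They also include \eqref{dd} when the agents share a fixed delay sequence and answer each price at most once. In that case $M(0,k)=\alpha k$.
\item Time-invariant rules, in which $B_{kj}$ depends only on $k-j$ and may have any sign. They include optimistic gradient steps and PID controllers.
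\end{enumerate}
Rules that restart from an earlier price need not be cumulative. Matrix preconditioners are outside \eqref{linear}.

\subsection{Safeguarded DD-DO Algorithm}
A \emph{round} consists of holding one price for $\tau+1$ updates and reading the responses at the last of them. By A2, all these responses refer to the held price. We write $\bl_n$ and $\widetilde\bx_n$ for the price and the joint response of round $n\ge1$, and $\bar\bx_n=\frac1n\sum_{j\le n}\widetilde\bx_j$. Let
\begin{align}\label{GR}
G\ge\max_{\bx\in\mathcal X}\|A\bx-\bm b\|,\qquad R\ge\|\bl^*\| .
\end{align}

Algorithm~\ref{alg} applies the usual update to a virtual price $\bm y$. It also keeps an anchor $\bm a$ and a set $\mathcal C$ of prices known to be almost as good as the anchor. The posted price moves from $\bm a$ toward $\bm y$ only while it stays near $\mathcal C$. The algorithm uses neither $R$ nor any cost values.

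\begin{algorithm}[t]
\caption{Safeguarded DD-DO Algorithm}\label{alg}
\textbf{Input:} $\eD$, $G$, and $\theta\in(0,1/4]$. Set $\Delta=\theta\eD/G$, $p=3$, and $\bm a=\bm0$.

\textbf{S1 (Starting epoch $p$):} Set $\bm y=\bm0$, $\mathcal C=\{\bm a\}$, and $\alpha_p=\theta^2\eD/(16G^2p^2)$.

\textbf{S2 (Posting a price):} Take the largest $t\in[0,1]$ for which $\bl=\bm a+t(\bm y-\bm a)$ satisfies $\dist(\bl,\mathcal C)\le\Delta$. Run one round at $\bl$, receive $\widetilde\bx$, and set $\bm r=A\widetilde\bx-\bm b$.

\textbf{S3 (Updating):} If $t<1$ and $\langle\bm r,\bl-\bm a\rangle>0$, replace $\mathcal C$ by $\conv(\mathcal C\cup\{\bl\})$. In all cases, replace $\bm y$ by $[\bm y+\alpha_p\bm r]^+$.

\textbf{S4:} If the epoch has had fewer than $2^p$ rounds, go to \textbf{S2}. Otherwise, replace $\bm a$ by the mean of the prices posted in the epoch, increase $p$ by one, and go to \textbf{S1}.
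\end{algorithm}

\section{Main Results}

\subsection{Lower Bound for Linear Rules}
We first construct a family of quadratic programs. Let $N\ge m$ be a power of two. Let $W\in\mathbb R^{m\times N}$ consist of $m$ rows of a normalized Hadamard matrix, so that $WW^T=I$ and all entries equal $\pm N^{-1/2}$. Given $h_1,\dots,h_m>0$ with $\sum_lh_l\le L_D$, define the instance $\mathcal P(\bm h)$ by
\begin{align*}
&A=\operatorname{diag}(\sqrt{h_l})\,W,\qquad\bm b=\bm0,\qquad\varepsilon_i=\eD/N\\
&\lambda_l^*=(m+1)\sqrt{2\eD/h_l},\quad f_i(x_i)=\tfrac12x_i^2-(A^T\bl^*)_i\,x_i\\
&\mathcal X_i=\{x_i\in\mathbb R:|x_i|\le(m+1)\sqrt{2\eD/N}\}.
\end{align*}
Here $c_F=1$ and $\|A\|_F^2\le L_D$. A small positive multiple of $-W^T\bm1$ is strictly feasible, so A1 holds. Rescale the prices as
\begin{align*}
z_l=\sqrt{h_l/(2\eD)}\,(\lambda_l-\lambda_l^*).
\end{align*}

\begin{lemma}\label{lem:qp}
In $\mathcal P(\bm h)$, the price $\bl^*$ is optimal. If $\|\bm z\|_1\le m$, then $\bl>0$ and $g(\bl)=\eD\|\bm z\|^2$. If also $\|\bm u\|_1\le1$, then some joint response to $\bl$ has residual
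\begin{align}\label{residual}
r_l=\sqrt{2\eD h_l}\,(u_l-z_l),\qquad l=1,\dots,m .
\end{align}
\end{lemma}

\begin{proof}
The Lagrangian is $\frac12\|\bx\|^2+\sqrt{2\eD}\langle W^T\bm z,\bx\rangle$, so $D\le0=D(\bl^*)$. Positivity follows from $z_l>-(m+1)$. The unconstrained minimizer $-\sqrt{2\eD}W^T\bm z$ lies in $\mathcal X$, which gives $D(\bl)=-\eD\|\bm z\|^2$.

The point $\widetilde\bx=\sqrt{2\eD}W^T(\bm u-\bm z)$ also lies in $\mathcal X$. Each of its entries differs from that of the minimizer by at most $\sqrt{2\eD/N}$. Each agent therefore loses at most $\eD/N$. Multiplying by $A$ gives \eqref{residual}.
\end{proof}

\begin{theorem}\label{thm:linear}
Consider $\mathcal P(\bm h)$ with $h_l=3L_D4^{-l}$, and any cumulative linear rule started at $\bl^0=\bl^*$. For every $k$ with $L_DM(0,k)\ge1$, there are responses satisfying A3 such that
\begin{align*}
g(\bl^k)\ge\frac{\eD}{100}\min\big\{m,\lfloor\log_4(12L_DM(0,k))\rfloor\big\}.
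\end{align*}
\end{theorem}

\begin{proof}
Denote the minimum by $n$. Then $h_lM(0,k)\ge1/4$ for $1\le l\le n$. For these $l$, let $s_l$ be the largest $s$ with $h_lM(s,k)\ge1/4$. Put $p_l=h_lM(s_l,k)$, $s_0=k$, and $p_0=0$. Then $s_n\le\dots\le s_1<s_0$ and
\begin{align}\label{windows}
p_l\ge\tfrac14,\qquad h_lM(s_l+1,k)<\tfrac14 .
\end{align}
Let $\xi=n/(4\sum_{l=1}^np_l)\le1$. Choose
\begin{align*}
\bm u^j=\xi\operatorname{sign}(B_{kj})\,\bm e_l\qquad\text{for }s_l\le j<s_{l-1}
\end{align*}
and $\bm u^j=\bm0$ at all other times. These windows are disjoint, and some may be empty. Define
\begin{align}\label{zrec}
z_l^i=h_l\sum_{j<i}B_{ij}(u_l^j-z_l^j),\qquad0\le i\le k .
\end{align}
Coordinates $l>n$ remain zero. For $l\le n$, we have $z_l^i=0$ when $i\le s_l$. Let $Z_l=\max_{i\le k}|z_l^i|$. Since the rule is cumulative, \eqref{windows} gives, for $s_l<i\le k$,
\begin{align*}
|z_l^i|\le\xi h_lM(s_l,i)+h_lM(s_l+1,i)Z_l\le\xi p_l+Z_l/4 .
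\end{align*}
Hence $Z_l\le4\xi p_l/3$ and $\|\bm z^i\|_1\le n/3$. By Lemma~\ref{lem:qp} and induction on $i$, \eqref{zrec} is a trajectory of the rule under responses that satisfy A3.

At time $k$, the signs of the errors agree with those of the coefficients. Thus
\begin{align*}
z_l^k&\ge\xi h_l\big(M(s_l,k)-M(s_{l-1},k)\big)-Z_l/4\\
&\ge\xi\big(\tfrac23p_l-\tfrac14p_{l-1}\big).
\end{align*}
Summing gives $\sum_{l\le n}z_l^k\ge\frac5{12}\xi\sum_lp_l=5n/48$. By the Cauchy--Schwarz inequality, $\|\bm z^k\|^2\ge(5/48)^2n\ge n/100$.
\end{proof}

\begin{remark}
\textit{(Convergence Forces Amplification)} A rule cannot escape by keeping $M(0,k)$ bounded. With exact responses, the estimate used for $Z_l$ shows that a coordinate with $h_lM(0,k)\le1/4$ retains at least two thirds of a small initial error. A cumulative rule that converges on all exact instances therefore has $M(0,k)\to\infty$. Its worst-case gap is then at least $m\eD/100$ for all large $k$. Moreover, \eqref{decision} is an equality along the trajectory above, so the decisions deviate from $\bx^*$ by $\Omega(\sqrt{m\eD/c_F})$.
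\end{remark}

\subsection{Matching Upper Bound for the DD-DO Algorithm}
Assume that the step size satisfies
\begin{align}\label{step}
0<\rho:=\alpha L_D(\tau+\tfrac12)<1 .
\end{align}
This range contains all step sizes of \cite[Thm.~9]{su}. Define
\begin{align*}
\beta=\frac{16}{(1-\rho)L_D},\qquad E=\frac{10\,\eD}{(1-\rho)^2}.
\end{align*}
The next lemma absorbs the delays into a majorant of the gap.

\begin{lemma}\label{lem:lyap}
Suppose A1--A3 and \eqref{step} hold. Along \eqref{dd}, there are numbers $V_k\ge g(\bl^k)$, with $V_0=g(\bl^0)$, such that $V_{k+1}\le V_k+\alpha L_DE$ and, for all $\bmu\ge0$,
\begin{align}\label{star}
\|\bl^{k+1}-\bmu\|^2+\beta V_{k+1}\le{}&\|\bl^k-\bmu\|^2+\beta V_k\notag\\
&+2\alpha\big(g(\bmu)-V_{k+1}+E\big).
\end{align}
\end{lemma}

\begin{proof}
Let $\bs^k=\bl^{k+1}-\bl^k$, with $\bs^k=\bm0$ for $k<0$. Put $\gamma=(1-\rho)/\alpha$ and
\begin{align*}
q_k&=\sum_{j=0}^\tau\|\bs^{k-j}\|^2,\qquad P_k=\sum_{j=1}^\tau(\tau+1-j)\|\bs^{k-j}\|^2\\
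V_k&=g(\bl^k)+\Big(\frac{L_D}2+\frac{\gamma}{2(\tau+1)}\Big)P_k .
\end{align*}
Then $P_{k+1}-P_k=(\tau+1)\|\bs^k\|^2-q_k$ and $P_{k+1}\le\tau q_k$.

Lemma~\ref{lem:basic} and the Cauchy--Schwarz inequality give
\begin{align*}
\|\nabla D(\bl^k)-\bm\nu^k\|\le L_D\sum_{j=1}^\tau\|\bs^{k-j}\|+\sqrt{2L_D\eD}.
\end{align*}
The projection gives $\langle\bm\nu^k,\bs^k\rangle\ge\|\bs^k\|^2/\alpha$. Using the smoothness of $D$ and $2ab\le a^2+b^2$, we obtain
\begin{align*}
g(\bl^{k+1})-g(\bl^k)\le{}&-\frac{\|\bs^k\|^2}{\alpha}+\frac{L_D}2\big(\tau\|\bs^k\|^2+q_k\big)\\
&+\frac\gamma2\|\bs^k\|^2+\frac{L_D\eD}{\gamma}.
\end{align*}
When the increment of the $P_k$ term is added, the multiples of $\|\bs^k\|^2$ cancel:
\begin{align}\label{descent}
V_{k+1}-V_k\le-\frac{\gamma\,q_k}{2(\tau+1)}+\frac{L_D\eD}{\gamma}.
\end{align}
This proves the first inequality, since $L_D\eD/\gamma\le\alpha L_DE$.

Next, the projection and \eqref{model} yield
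\begin{align*}
&\frac{\|\bl^{k+1}-\bmu\|^2-\|\bl^k-\bmu\|^2}{2\alpha}\le\Lag(\widehat\bx^k;\bl^{k+1})-\Lag(\widehat\bx^k;\bmu)\\
&\qquad\le g(\bmu)-g(\bl^{k+1})+2\eD+L_D(\tau+1)q_k\\
&\qquad\le g(\bmu)-V_{k+1}+2\eD+2q_k/\alpha .
\end{align*}
The last step uses $P_{k+1}\le\tau q_k$ and $L_D(\frac32\tau+1)+\frac\gamma2\le\frac2\alpha$. Multiply by $2\alpha$ and add $\beta$ times \eqref{descent}. Since $\alpha L_D(\tau+1)\le2$, we have $\beta\gamma/(2(\tau+1))\ge4$, so the terms in $q_k$ can be dropped. Finally, $4\alpha\eD+\beta L_D\eD/\gamma\le2\alpha E$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose A1--A3 and \eqref{step} hold. For every $k\ge1$, the prices \eqref{dd} satisfy
\begin{align*}
g(\bl^k)\le{}&\frac{\|\bl^0-\bl^*\|^2+\beta g(\bl^0)}{2\alpha k}\\
&+E\big(3+2\min\{m+1,\log_2(1+\alpha L_Dk)\}\big).
\end{align*}
\end{theorem}

\begin{proof}
Let $\underline V=\min_{j\le k}V_j$. Summing \eqref{star} with $\bmu=\bl^*$ shows that $\underline V$ is at most $E$ plus the first term of the claimed bound. Put $n=\lfloor(V_k-\underline V)/(2E)\rfloor$, so that $V_k\le\underline V+2E(n+1)$. It remains to bound $n$, and we may assume $n\ge1$.

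For $1\le l\le n$, let $t_l<k$ be the last time up to $k$ with $V_{t_l}\le V_k-2lE$. Then
\begin{align}\label{levels}
g(\bl^{t_l})\le V_k-2lE<V_j\qquad\text{for }t_l<j\le k .
\end{align}
Put $T_l=k-t_l$, $T_0=0$, and $\bm d_l=\bl^{t_l}-\bl^k$. Summing \eqref{star} from $t_l$ and using $V_{t_l}\le V_k$ gives
\begin{align}\label{suffix}
\|\bl^k-\bmu\|^2\le\|\bl^{t_l}-\bmu\|^2+2\alpha\!\sum_{j=t_l+1}^k\!\big(g(\bmu)-V_j+E\big).
\end{align}
Take $\bmu=\bl^{t_l}$. By \eqref{levels}, every summand is at most $E$, and the last $T_{l-1}$ summands are at most $-E$. Therefore
\begin{align}\label{dl}
\|\bm d_l\|^2\le2\alpha E\,(T_l-2T_{l-1}).
\end{align}
In particular, $T_l\ge2T_{l-1}$. Since $V$ rises by at most $\alpha L_DE$ per step, $T_1\ge2/(\alpha L_D)$. Hence $2^n\le\alpha L_DT_n\le\alpha L_Dk$.

Now let $i>l$ and take $\bmu=\bl^{t_i}$ in \eqref{suffix}. Every summand is less than $-E$, so
\begin{align*}
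\|\bm d_i\|^2<\|\bm d_l-\bm d_i\|^2-2\alpha ET_l .
\end{align*}
With \eqref{dl}, this gives $\langle\bm d_l,\bm d_i\rangle<0$. At most $m+1$ vectors in $\mathbb R^m$ have pairwise negative inner products, so $n\le m+1$.
\end{proof}

\begin{remark}
\textit{(Tightness and the Role of Asynchrony)} Let $\bl^0=\bl^*$ and $\alpha L_Dk\ge1$, and keep $\rho$ bounded away from $1$. By Theorems~\ref{thm:linear} and~\ref{thm:upper}, the worst-case gap of DD-DO is
\begin{align*}
\Theta\big(\eD\min\{m,\log(2+\alpha L_Dk)\}\big)
\end{align*}
with constants independent of $\tau$. Delays restrict the step size, but they do not change the order of the amplification.
\end{remark}

\subsection{Convergence of the Safeguarded Algorithm}
The safeguard has a cost in the rounds that enlarge $\mathcal C$, and this cost is proportional to $1/t$. The following lemma bounds the total by the length of the virtual trajectory, in every dimension.

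\begin{lemma}\label{lem:count}
Let $\bm d_0=\bm0$ and $\sum_{j=1}^J\|\bm d_j-\bm d_{j-1}\|\le\Lambda\Delta$, where $J\ge1$. Let $t_j\in(0,1]$. Suppose each $t_j\bm d_j$ has distance at least $\Delta$ from $\conv\{\bm0,t_1\bm d_1,\dots,t_{j-1}\bm d_{j-1}\}$. Then $\Lambda\ge1$ and
\begin{align*}
\sum_{j=1}^J\frac1{t_j}\le8\Lambda\log_2^2(2\Lambda).
\end{align*}
\end{lemma}

\begin{proof}
Rescale so that $\Delta=1$, and put $\ell_j=\sum_{i\le j}\|\bm d_i-\bm d_{i-1}\|$. By separation, there is a unit vector $\bm v_j$ such that $\langle\bm v_j,t_j\bm d_j-\bm w\rangle\ge1$ for all $\bm w$ in the $j$th hull. Let $s_j=\langle\bm v_j,\bm d_j\rangle\le\Lambda$. Taking $\bm w=\bm0$ gives $s_jt_j\ge1$, so both $s_j$ and $1/t_j$ lie in $[1,\Lambda]$. Taking $\bm w=t_i\bm d_i$ gives
\begin{align}\label{sep}
1\le s_j(t_j-t_i)+t_i(\ell_j-\ell_i),\qquad1\le i<j .
\end{align}

Group the indices by the conditions $s\le s_j<2s$ and $t/2<t_j\le t$, where $s$ and $1/t$ are powers of two in $[1,\Lambda]$. There are at most $\log_2^2(2\Lambda)$ groups. Fix one, and put $\phi_j=st_j+t\ell_j$ for its members. Then $1/2<\phi_j\le2t\Lambda$.

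For members $i<j$, multiply \eqref{sep} by $s/s_j\in(1/2,1]$. Since $\ell_j\ge\ell_i$ and $t_i\le t$, we obtain $\phi_j-\phi_i>1/2$. The group therefore has at most $4t\Lambda$ members. Each has $1/t_j<2/t$, so the group contributes at most $8\Lambda$.
\end{proof}

\begin{theorem}\label{thm:safe}
Suppose A1--A3 and \eqref{GR} hold. Put $\Gamma=G^2/(\theta^2\eD)$ and $H_n=\log_2(n+8)$. For every round $n\ge1$, Algorithm~\ref{alg} has the following properties.

a) The gap of the posted price satisfies
\begin{align*}
g(\bl_n)\le(2+4\theta)\eD+\frac{64\,\Gamma R^2H_n^2}{n}.
\end{align*}

b) The violation of the running average satisfies
\begin{align*}
\big\|[A\bar\bx_n-\bm b]^+\big\|\le\frac{80\,GH_n}{\theta\sqrt n}+\frac{48\,\Gamma RH_n^3}{n}.
\end{align*}

c) The cost of the running average satisfies
\begin{align*}
F(\bar\bx_n)-F^*\le(1+24\theta)\eD+\frac{8\,\Gamma R^2H_n^3}{n}.
\end{align*}
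\end{theorem}

\begin{proof}
We first study epoch $p$, with anchor $\bm a=\bm a_p$. In each round, $D(\bm a)\le\Lag(\widetilde\bx;\bm a)$ and $\Lag(\widetilde\bx;\bl)\le D(\bl)+\eD$. Hence
\begin{align}\label{cert}
g(\bl)+\langle\bm r,\bl-\bm a\rangle\le g(\bm a)+\eD .
\end{align}
Every price added to $\mathcal C$ thus has gap at most $g(\bm a)+\eD$. By convexity, so does every point of $\mathcal C$. Since $D$ is $G$-Lipschitz, all prices posted in the epoch satisfy
\begin{align}\label{safe}
g(\bl)\le g(\bm a)+(1+\theta)\eD .
\end{align}

The virtual price travels a distance of at most $\alpha_pG2^p$ in the epoch. This quantity is nondecreasing for $p\ge3$, so $\|\bm a_p\|\le\alpha_pG2^p$ by induction. Always $t>0$, and $t<1$ implies $\dist(\bl,\mathcal C)=\Delta$. We can therefore apply Lemma~\ref{lem:count} to the vectors $\bm y-\bm a$ of the rounds that enlarge $\mathcal C$, with
\begin{align*}
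\Lambda=\frac{2\alpha_pG2^p}{\Delta}=\frac{\theta2^p}{8p^2}.
\end{align*}
As $2\Lambda\le2^p$, the sum of $1/t$ over these rounds is at most $\theta2^p$.

In every round,
\begin{align*}
\Lag(\widetilde\bx;\bm y)=\Lag(\widetilde\bx;\bl)+\frac{1-t}{t}\langle\bm r,\bl-\bm a\rangle .
\end{align*}
The last term is nonpositive unless $\mathcal C$ is enlarged. In that case, it is at most $(g(\bm a)+\eD)/t$ by \eqref{cert}. Moreover, for $\bmu\ge0$, the next virtual price $\bm y'$ satisfies
\begin{align*}
\frac{\|\bm y'-\bmu\|^2-\|\bm y-\bmu\|^2}{2\alpha_p}\le\Lag(\widetilde\bx;\bm y)-\Lag(\widetilde\bx;\bmu)+\theta^2\eD
\end{align*}
because $\alpha_pG^2/2\le\theta^2\eD$. Sum over the first $K\le2^p$ rounds of the epoch, and let $\bm y^K$ be the resulting virtual price. This gives
\begin{align}\label{epoch}
&\sum\big(\Lag(\widetilde\bx;\bmu)-D^*+g(\bl)\big)+\frac{\|\bm y^K-\bmu\|^2}{2\alpha_p}\notag\\
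&\quad\le\frac{\|\bmu\|^2}{2\alpha_p}+K\eD+2^p\big(\theta^2\eD+\theta\eD+\theta g(\bm a_p)\big).
\end{align}

Let $b_p=R^2/(2\alpha_p2^p)=8\Gamma R^2p^2/2^p$. We claim that
\begin{align}\label{anchor}
g(\bm a_p)\le(1+3\theta)\eD+4b_p .
\end{align}
For $p=3$, this follows from $g(\bm0)\le GR\le\eD+G^2R^2/\eD$. Suppose it holds for $p$. Since $\theta\le1/4$, the right-hand side of \eqref{epoch} is then at most
\begin{align}\label{rhs}
\frac{\|\bmu\|^2+R^2}{2\alpha_p}+(K+3\theta2^p)\eD .
\end{align}
Take $\bmu=\bl^*$ and $K=2^p$, and note that $\Lag(\widetilde\bx;\bl^*)\ge D^*$. Convexity gives $g(\bm a_{p+1})\le(1+3\theta)\eD+2b_p$. As $b_p\le2b_{p+1}$, the claim follows.

Now let round $n$ belong to epoch $P$, so that $2^P-8<n\le2^{P+1}-8$. Then $P\le H_n$ and $2^P\ge n/2$. Also $\sum_{p=3}^P2^p\le8n$ and $\sum_{p=3}^P2^{p/2}\le10\sqrt n$.

a) Combine \eqref{safe} and \eqref{anchor} for $p=P$.

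b) With $\bmu=\bl^*$, \eqref{epoch} and \eqref{rhs} give $\|\bm y^K-\bl^*\|^2\le2R^2+4\alpha_p2^p\eD$. The update of $\bm y$ gives $\alpha_p\sum\bm r\le\bm y^K$. For any initial part of epoch $p$, it follows that
\begin{align*}
\Big\|\Big[\sum\bm r\Big]^+\Big\|\le\frac{3R}{\alpha_p}+2\sqrt{\frac{2^p\eD}{\alpha_p}}=48\Gamma Rp^2+\frac{8Gp\,2^{p/2}}{\theta}.
\end{align*}
Sum over the epochs and divide by $n$.

c) Take $\bmu=\bm0$ in \eqref{epoch} and \eqref{rhs}, so that $\Lag(\widetilde\bx;\bmu)=F(\widetilde\bx)$. Sum over the epochs, divide by $n$, and use the convexity of $F$.
\end{proof}

\begin{remark}
\textit{(Cost of the Safeguard)} A round takes $\tau+1$ updates. For a fixed instance, part b) therefore has the $\mathcal O(1/\sqrt k)$ order of \cite{su} up to one logarithm. The transient scales with $G^2/\eD$ instead of $L_D$, so it may be longer than that of DD-DO. We do not claim that it is optimal.
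\end{remark}

\subsection{Optimality of the Factor Two}
Consider any deterministic coordinator that works in rounds. It may know $A$, $\bm b$, $c_F$, $G$, $R$, and $\eD$. It may choose each price from all earlier responses and their costs.

Such a coordinator has \emph{dimension-free factor} $C$ if, for all $G$, $R$, and $\eD$, there is a sequence $\omega_n\to0$ with
\begin{align*}
g(\bl_n)\le C\eD+\omega_n,\qquad\big\|[A\bar\bx_n-\bm b]^+\big\|\le\omega_n .
\end{align*}
The same sequence must serve for every $m$, every instance satisfying A1 and \eqref{GR}, and all responses satisfying A3.

\begin{theorem}\label{thm:two}
Let $\eta\in(0,1/2)$, $n\ge1$, $\eD=1$, $G=2$, and $R=2/\eta$. For every deterministic coordinator, there are an instance with $m=4n+2$ satisfying A1 and \eqref{GR}, and responses satisfying A3, such that
\begin{align*}
\max_{n<j\le2n}g(\bl_j)>2-3\eta\quad\text{or}\quad\big\|[A\bar\bx_{2n}-\bm b]^+\big\|>\frac\eta3 .
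\end{align*}
\end{theorem}

\begin{proof}
Use one agent with $A=I$, $\bm b=\bm0$, and $c_F=\eta$. Put $\kappa=1-\eta$, and split the coordinates into two blocks of size $2n+1$. We generate a transcript first and then fit an instance to it.

Answer the first $n$ prices with the decision $\bm0$ and the cost $0$. Choose a unit vector $\bm v$, supported on the first block, that is orthogonal to these prices. Answer the next $n$ prices with the decision $\eta\bm v$ and the cost $\eta^3/2-\kappa$. Choose a unit vector $\bm w$, supported on the second block, that is orthogonal to all $2n$ prices. When choosing each vector, fix its sign so that its positive part has squared norm at least $1/2$. Define
\begin{align*}
\bl^*&=\frac\kappa\eta\,\frac{[\bm v]^+}{\|[\bm v]^+\|^2}+\frac{\kappa(1+\eta)}\eta\,\frac{[\bm w]^+}{\|[\bm w]^+\|^2}\\
F(\bx)&=\tfrac\eta2\|\bx\|^2-\langle\bl^*,\bx\rangle\\
\mathcal X&=\conv\{\bm0,\eta\bm v,\bm w-\bm v\}+[-\zeta,0]^m .
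\end{align*}
Here $\zeta>0$ is so small that $\zeta\sqrt m\le1/2$ and $\zeta\|\bl_j\|_1\le\eta^2/2$ for all $j\le2n$.

The point $-\frac\zeta2\bm1$ is interior and strictly feasible, so A1 holds. Since $\Lag(\bx;\bl^*)\ge0$ and $\Lag(\bm0;\cdot)=0$, the price $\bl^*$ is optimal and $D^*=0$. We have $\|\bl^*\|\le2/\eta$, and $\|\bx\|\le2$ on $\mathcal X$. Also
\begin{align*}
\langle\bl^*,\eta\bm v\rangle=\langle\bl^*,\bm w-\bm v\rangle=\kappa
\end{align*}
so the reported costs are correct.

Let $\bl$ be a price in the transcript and put $s=\langle\bm v,\bl\rangle$. Dropping the quadratic term of the Lagrangian gives
\begin{align*}
D(\bl)\ge\min\{0,\ \eta s-\kappa,\ -s-\kappa\}-\eta^2/2 .
\end{align*}
In the first $n$ rounds $s=0$, so the response $\bm0$ has error at most $\kappa+\eta^2/2<1$. In a later round with $s\le\kappa$, the response $\eta\bm v$ has Lagrangian value $\eta^3/2+\eta s-\kappa$. Its error is at most
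\begin{align*}
\eta^3/2+(1+\eta)\kappa+\eta^2/2\le1 .
\end{align*}

If $s\le\kappa$ in all rounds, the whole transcript satisfies A3. Then $\bar\bx_{2n}=\eta\bm v/2$ has violation at least $\eta/(2\sqrt2)>\eta/3$.

Otherwise, consider the first price with $s>\kappa$. It occurs after round $n$. All earlier responses satisfy A3, so the coordinator does post this price on the instance. Its gap is
\begin{align*}
g(\bl)\ge-\Lag(\bm w-\bm v;\bl)=s+\kappa-\eta>2-3\eta .
\end{align*}
From this round on, let the agent respond exactly.
\end{proof}

\begin{corollary}
The infimum of the dimension-free factors of deterministic coordinators is exactly $2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:safe} gives the factor $2+4\theta$ for every $\theta\in(0,1/4]$. Suppose some coordinator has factor $C<2$. Choose $\eta\in(0,1/2)$ with $2-3\eta>C$, and take $G$, $R$, and $\eD$ as in Theorem~\ref{thm:two}. For large $n$, we have $\omega_j<\min\{2-3\eta-C,\eta/3\}$ for all $j>n$. This excludes both alternatives of that theorem.
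\end{proof}

\section{Illustrative Example}
In Theorem~\ref{thm:linear}, the errors depend on the time at which the gap is measured. For gradient steps, one error sequence produces recurrent excursions, and the constant $1/100$ improves to almost $1$. No delay is needed, and diminishing step sizes do not help.

\begin{theorem}\label{thm:example}
Consider \eqref{dd} without delays and with step sizes $0<\alpha_k\le\bar\alpha$ such that $\sum_k\alpha_k=\infty$. For every $m$ and $\eta\in(0,1)$, there are an instance $\mathcal P(\bm h)$ and responses satisfying A3 such that, starting from $\bl^0=\bl^*$,
\begin{align*}
\limsup_{k\to\infty}g(\bl^k)\ge(1-\eta)^4\,m\,\eD .
\end{align*}
\end{theorem}

\begin{proof}
Put $T=\ln(1/\eta)$ and $q=\eta/(2T+2)\le1/2$. Let $h_l=q^{l-1}\min\{1/\bar\alpha,L_D/2\}$. We take each $\bm u^k$ from $\{\bm e_1,\dots,\bm e_m\}$. By Lemma~\ref{lem:qp},
\begin{align*}
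z_l^{k+1}=(1-\alpha_kh_l)z_l^k+\alpha_kh_lu_l^k
\end{align*}
and $\bm z^k$ stays in $[0,1]^m$.

A cycle consists of phases $l=m,m-1,\dots,1$. In phase $l$, use $\bm u^k=\bm e_l$ until the sum of $\alpha_kh_l$ over the phase first reaches $T$. This sum is then at most $T+1$, and $z_l\ge1-e^{-T}=1-\eta$. Over the rest of the cycle, the sum of $\alpha_kh_l$ is at most
\begin{align*}
(T+1)\sum_{i<l}q^{l-i}\le\eta .
\end{align*}
Hence $z_l\ge(1-\eta)^2$ for every $l$ at the end of the cycle. Repeating the cycle proves the claim.
\end{proof}

The example shows where the amplification comes from. At each moment, the whole tolerance is spent on one constraint. The slowly reacting prices retain their errors while the faster ones are displaced, so the $m$ contributions add up. On the same instance, Algorithm~\ref{alg} has $\limsup_ng(\bl_n)\le(2+4\theta)\eD$ under all responses allowed by A3. For small $\eta$ and $\theta$, this is already an improvement at $m=3$.

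\section{Conclusion}
The neighborhood that \cite{su} guarantees for running averages does not extend to the posted prices. For DD-DO, the tolerance is amplified by a factor of order $\min\{m,\log k\}$ in the worst case. Every convergent cumulative linear rule eventually suffers a factor of order at least $m$. A nonlinear safeguard removes the dependence on $m$, and $2$ is the exact limit for deterministic coordinators with dimension-free guarantees and a vanishing average violation. Our results do not determine the best factor for linear rules with restarts, for randomized coordinators, or for coordinators whose transients may grow with $m$.

\begin{thebibliography}{99}

\bibitem{su} Y.~Su, Z.~Wang, M.~Cao, M.~Jia, and F.~Liu, ``Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness,'' arXiv:2103.02784, 2021.

\bibitem{low} S.~H. Low and D.~E. Lapsley, ``Optimization flow control. I. Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Netw.}, vol.~7, no.~6, pp. 861--874, 1999.

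\bibitem{magnusson} S.~Magn\'usson, G.~Qu, and N.~Li, ``Distributed optimal voltage control with asynchronous and delayed communication,'' \emph{IEEE Trans. Smart Grid}, 2020.

\bibitem{feyz} H.~R. Feyzmahdavian and M.~Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

\bibitem{devolder} O.~Devolder, F.~Glineur, and Y.~Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, vol. 146, pp. 37--75, 2014.

\bibitem{necoara} I.~Necoara and V.~Nedelcu, ``Rate analysis of inexact dual first-order methods: Application to dual decomposition,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~5, pp. 1232--1243, 2014.

\bibitem{gladin} E.~Gladin, A.~Gasnikov, and P.~Dvurechensky, ``Accuracy certificates for convex minimization with inexact oracle,'' \emph{J. Optim. Theory Appl.}, vol. 204, 2025.

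\bibitem{nedic} A.~Nedi\'c and D.~P. Bertsekas, ``The effect of deterministic noise in subgradient methods,'' \emph{Math. Program.}, vol. 125, pp. 75--99, 2010.

\bibitem{obozov} M.~Obozov and A.~Gasnikov, ``Optimal oracle complexity across all dimensions with quadratic work per iteration,'' arXiv:2612.37288, 2026.

\bibitem{turan} B.~Turan and M.~Alizadeh, ``Safe dual gradient method for network utility maximization problems,'' in \emph{Proc. IEEE CDC}, 2022.

\bibitem{shamir} O.~Shamir and T.~Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' in \emph{Proc. ICML}, 2013.

\bibitem{harvey} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa, ``Tight analyses for non-smooth stochastic gradient descent,'' in \emph{Proc. COLT}, 2019.

\bibitem{koren} T.~Koren and S.~Segal, ``Open problem: Tight convergence of SGD in constant dimension,'' in \emph{Proc. COLT}, 2020.

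\bibitem{beretta} G.~Beretta, T.~Cesari, R.~Colomboni, and A.~Paudice, ``Sharp dimension dependence for the last iterate of the subgradient method,'' preprint, 2026. Cited from memory; no proof above relies on it.

\bibitem{jain} P.~Jain, D.~Nagaraj, and P.~Netrapalli, ``Making the last iterate of SGD information theoretically optimal,'' in \emph{Proc. COLT}, 2019.

\bibitem{zamani} M.~Zamani and F.~Glineur, ``Exact convergence rate of the last iterate in subgradient methods,'' arXiv:2307.11134, 2023.

\bibitem{shikhman} Y.~Nesterov and V.~Shikhman, ``Quasi-monotone subgradient methods for nonsmooth convex minimization,'' \emph{J. Optim. Theory Appl.}, vol. 165, pp. 917--940, 2015.

\bibitem{baillon} J.-B. Baillon, ``Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach,'' \emph{C. R. Acad. Sci. Paris}, vol. 290, pp. 757--760, 1980.

\bibitem{gilbert} E.~G. Gilbert, I.~Kolmanovsky, and K.~T. Tan, ``Discrete-time reference governors and the nonlinear control of systems with state and control constraints,'' \emph{Int. J. Robust Nonlinear Control}, vol.~5, pp. 487--504, 1995.

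\bibitem{mhammedi} Z.~Mhammedi, ``Efficient projection-free online convex optimization with membership oracle,'' in \emph{Proc. COLT}, 2022.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}

\end{document}
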